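\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\Eh}{\mathcal E_h}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\Mb}{\overline M}
\newcommand{\Zr}{Z^{\mathrm{red}}}
\DeclareMathOperator{\tr}{tr}

\title{Lowering the eigenvalue threshold in thin patch coarse spaces for a planar
$P_1$ discontinuous Galerkin multiscale problem}
\author{Claude}
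\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study additive Schwarz preconditioners for the $P_1$ symmetric interior penalty
discretization of a planar diffusion problem with an arbitrary positive, elementwise
constant coefficient. Eikeland, Marcinkowski and Rahman obtained the condition number
bound $O(1+1/\lambda)$ by using the eigenfunctions below a threshold $\lambda$ on thin
interface patches. We add overlapping local problems along the interface, and solve the
same eigenvalue problem on $O(\log(H/h))$ suitably chosen thin rings around each patch.
For regular subdomains of size $H$ and a quasi-uniform mesh of size $h$, the condition
number is then $O(1)$ as soon as $\lambda\ge C(h/H)^2\log^2(H/h)$. Random rings suffice
with high probability if the logarithms also include the number of subdomains. The power
of $h/H$ is optimal for this construction. On uniform meshes, and for every $\lambda$, we
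also show that an average of $O(\log(1/h))$ randomly translated nonoverlapping
preconditioners has condition number $O(1+h/(H\lambda))$ with high probability. No
constant depends on the coefficient.
\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with the iterative solution of the symmetric interior penalty Galerkin
(SIPG) system for a scalar diffusion problem in the plane, where the coefficient may jump
by any factor between any two elements. For this system Eikeland, Marcinkowski and Rahman
\cite{EMR} designed a two-level additive Schwarz operator $T$ whose coarse space comes
from sparse, essentially one-dimensional eigenvalue problems on thin patches along the
subdomain interfaces. If all eigenfunctions with eigenvalue below $\lambda$ are used,
their main theorem bounds the condition number by
\begin{equation}\label{eq:old}
 \kappa(T)\lesssim 1+\frac1\lambda .
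\end{equation}
The patch eigenvalues are, however, very small on fine meshes. For a constant
coefficient, subdomains of size $H$ and a mesh of size $h$, the $j$-th one is of order
$(jh/H)^2$. A fixed number of eigenfunctions therefore gives only
$\kappa(T)\lesssim(H/h)^2$, and (\ref{eq:old}) is uniform only if a fixed fraction of all
interface unknowns enters the coarse space. Our objective is a uniform bound at a
threshold close to $(h/H)^2$, for every coefficient.

Sparse eigenvalue problems on interfaces were introduced for conforming elements by
Gander, Loneland and Rahman \cite{GLR}, cf.\ also \cite{EMR3} for three dimensions, with
estimates of the form (\ref{eq:old}). To our knowledge this is still the best bound for
coarse spaces of this kind under no assumption on the coefficient. Other adaptive coarse
spaces use larger or dense eigenvalue problems. These are posed on subdomains or overlap
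regions, cf.\ e.g.\ \cite{GE,GenEO} and, for discontinuous Galerkin methods, \cite{BSSS},
or they involve Schur complements, cf.\ \cite{HKKR} and the recent interior penalty method
of \cite{FLS}. A third group computes the optimal local approximation spaces of
Babu\v ska and Lipton \cite{BL} from an eigenvalue problem for harmonic functions on an
oversampling region, cf.\ \cite{SMS,ABHS}, or by random sampling \cite{BS}. Among these,
the coarse space of Heinlein and Smetana \cite{HS} is the closest to ours, since it also
takes interface values from a neighborhood of each edge. The estimates in these works are
in terms of their own eigenvalue problems, and do not show what thin patch eigenfunctions
can achieve.

We first note that (\ref{eq:old}) cannot be improved for all coefficients without changing
the method, cf.\ Proposition~\ref{prop:old}. We make two changes. Local problems are added
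on neighborhoods of the patches, $m$ elements wide, and the patch eigenvalue problem is
also solved on $q$ thin rings inside each neighborhood. For regular subdomains and
suitable rings, Theorem~\ref{thm:main} replaces (\ref{eq:old}) by
\begin{equation}\label{eq:new}
 \kappa(T)\lesssim 1+\frac1\lambda\,
 \min\Big\{1,\ \frac Hh\Big(\frac{Cq}{m\sqrt\lambda}\Big)^{q}\Big\}.
\end{equation}
The theorem of \cite{EMR} is the case without overlap and rings. With
$q\simeq\log(H/h)$ and $m\simeq q/\sqrt\lambda$ we obtain $\kappa(T)\lesssim1$ for all
$\lambda\ge C(h/H)^2\log^2(H/h)$. At the lower end of this range (\ref{eq:old}) is of
order $(H/h)^2/\log^2(H/h)$. The rings may be drawn at random, without looking at the
coefficient, if the logarithm also includes the number of subdomains. With
polylogarithmically many rings the exponent $2$ cannot be increased, cf.\
Corollary~\ref{cor:sharp}. For still smaller thresholds we have a second result,
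Theorem~\ref{thm:avg}: on a uniform mesh, averaging $O(\log(1/h))$ random translates of
the nonoverlapping preconditioner replaces $1/\lambda$ by $h/(H\lambda)$ with high
probability.

After an optional local reduction, each patch contributes to the coarse space at most its
own number of eigenvalues below $\lambda$, plus four times the mean of that number over
the surrounding rings. At the lowest threshold this is $O(J+\log(H/h))$ for any contrast,
where $J$ counts the pieces of nearly constant coefficient on the patch and on an average
ring. The rings may have more small eigenvalues than the interface, and we do not claim
that the coarse space is smaller than those obtained from subdomain eigenvalue problems.

Several ingredients are borrowed. The extra local spaces are in the spirit of the vertex
space method \cite{Smith}, and restricting harmonic functions from a larger region is the
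oversampling of \cite{HW,BL}. The dimension of the reduced space is estimated by a
determinant argument over nested layers, as in Li and Wang \cite{LW} and in the work of
Hauck, Ma and Peterseim \cite{HMP} on local approximation of harmonic functions. The new
step is the proof that the eigenfunctions of a few rings already generate an exponentially
accurate space. It rests on an inequality for the gap between a Neumann and a Dirichlet
energy, by which every additional random ring contracts the expected trace of that gap.

Section~\ref{sec:discrete} contains the discretization, and section~\ref{sec:asm} the
preconditioner and the results. The proofs follow in section~\ref{sec:proofs}. Section~\ref{sec:lower}
gives lower bounds; no numerical experiments are reported.

We write $x\lesssim y$ if $x\le Cy$, and $x\simeq y$ if $x\lesssim y\lesssim x$. Here $C$
depends only on the penalty parameter and the regularity of the fine mesh, and, in
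statements involving $H$, on the regularity of the subdomains.

\section{Discrete problem}\label{sec:discrete}
Let $\Th$ be a conforming, shape regular and quasi-uniform triangulation of a polygon
$\Omega$, with mesh size $h$ and edge set $\Eh$. The coefficient $\alpha$ is a positive
constant on each triangle, and is otherwise arbitrary. We discretize
$-\nabla\cdot(\alpha\nabla u)=f$, $u|_{\partial\Omega}=0$, in the space $V^h$ of
discontinuous piecewise linear functions. On an edge $e$ of length $h_e$ between
triangles $\tau_\pm$ with outer normals $n_\pm$, put
\[
 [u]=u_+n_++u_-n_-,\qquad
 \{v\}=\frac{\alpha_-v_++\alpha_+v_-}{\alpha_++\alpha_-},\qquad
 S_h=\frac{2\alpha_+\alpha_-}{h_e(\alpha_++\alpha_-)} .
\]
On boundary edges, $[u]=un$, $\{v\}=v$ and $S_h=\alpha/h_e$. The SIPG solution
$u_h^*\in V^h$ satisfies $a(u_h^*,v)=\int_\Omega fv\,dx$ for all $v\in V^h$, where
\[
 a(u,v)=(\alpha\nabla u,\nabla v)_{\Th}-(\{\alpha\nabla u\},[v])_{\Eh}
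 -(\{\alpha\nabla v\},[u])_{\Eh}+\gamma(S_h[u],[v])_{\Eh}
\]
and the brackets are sums of $L^2$ products over triangles or edges.

For a set $S\subset\Th$, let $|S|$ be its number of triangles, $V(S)\subset V^h$ the
functions vanishing outside $S$, and $u_S\in V(S)$ the function equal to $u$ on $S$. Let
$\Eh(S)$ consist of the edges whose one or two adjacent triangles all belong to $S$. Define
\[
 a_S(u,v)=\sum_{\tau\in S}\int_\tau\alpha\nabla u\cdot\nabla v\,dx
 +\sum_{e\in\Eh(S)}\int_eS_h[u]\cdot[v]\,ds,\qquad
 b_S(u,v)=h^{-2}\sum_{\tau\in S}\int_\tau\alpha uv\,dx .
\]
We write $|u|_S^2=a_S(u,u)$, $\|u\|_S^2=b_S(u,u)$, $\hat a=a_{\Th}$ and
$|u|^2=\hat a(u,u)$. By definition,
\begin{equation}\label{eq:add}
 |u|_S^2+|u|_{S'}^2\le|u|_{S\cup S'}^2\qquad\text{if }S\cap S'=\emptyset .
\end{equation}
If two sets have neither a triangle nor an edge in common, the corresponding spaces are
orthogonal in both $a$ and $\hat a$. We use two known facts, cf.\
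\cite[Lemma~2.3]{CYZ} and \cite[Lemmas~1 and~4]{EMR}.

\begin{lemma}\label{lem:known}
If $\gamma$ exceeds a constant depending only on the shape of the triangles, then
$a(u,u)\simeq|u|^2$ on $V^h$. There is a constant $C_I$, depending only on the regularity
of $\Th$, such that
\begin{equation}\label{eq:inv}
 |w|\le C_I\|w\|_S\qquad\forall S\subset\Th,\ w\in V(S).
\end{equation}
\end{lemma}
Such a $\gamma$ is fixed from now on, and the equivalence is used without further mention.

\section{Additive Schwarz method}\label{sec:asm}
Partition $\Th$ into subdomains $\Omega_1,\dots,\Omega_N$, and let $\Gamma$ be the union
of the edges separating different subdomains. The interface layer $\Gamma^h\subset\Th$ is
a set containing every triangle with an edge on $\Gamma$. It is divided into a family
$\cG$ of disjoint patches. Let $\cP_k$ be the $a$-orthogonal projection onto
$V(\Omega_k\setminus\Gamma^h)$. These spaces are mutually orthogonal, so the discrete
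harmonic extension $\cH=I-\sum_k\cP_k$ is an $a$-orthogonal projection. It leaves the
values on $\Gamma^h$ unchanged and depends only on them.

\subsection{Local spaces}
Fix an integer $m\ge0$. For each patch $G$ choose sets
$G=G^0\subset G^1\subset\dots\subset G^m$ such that $G^t$ contains every triangle sharing
an edge with a triangle of $G^{t-1}$. Put $G^{-1}=\emptyset$. The sets
$R_t=G^t\setminus G^{t-1}$, $1\le t\le m$, are the \emph{rings} of $G$.

\begin{assumption}\label{ass}
The family $\cG$ is the disjoint union of two classes $\cG_1$ and $\cG_2$, and within each
class the sets $G^m$ are pairwise disjoint.
\end{assumption}

The local spaces are $V(\Omega_k)$, $1\le k\le N$, and $V(G^{m-1})$, $G\in\cG$. We set
$U_i=\bigcup_{G\in\cG_i}G^{m-1}$. For $m=0$ the assumption is void, and only the
nonoverlapping spaces $V(\Omega_k)$ remain.

The main example, which we call the \emph{regular configuration}, is the following. The
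subdomains form a conforming, shape regular and quasi-uniform coarse mesh of triangles or
rectangles of size $H$. Cutting every coarse edge of $\Gamma$ into thirds divides $\Gamma$
into stars around the coarse vertices and middle segments. Each triangle touching $\Gamma$
is assigned to one part that it touches. The stars give $\cG_1$, the middle segments give
$\cG_2$, and $G^t$ consists of the triangles touching $G^{t-1}$. On a uniform mesh one may
use whole mesh squares instead of triangles. Distinct parts of the same kind are at
distance $\gtrsim H$. Hence there is a constant $c_0>0$ such that Assumption~\ref{ass}
holds for $1\le m\le c_0H/h$, and then
\begin{equation}\label{eq:sizes}
 |\cG|\lesssim N,\qquad |G|\lesssim H/h,\qquad |G^m|\lesssim mH/h .
\end{equation}

\subsection{Coarse space}
Fix a threshold $0<\lambda\le1$. For $S,U\subset\Th$, consider the eigenvalue problem
\begin{equation}\label{eq:evp}
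 \psi\in V(S\cap U),\qquad a_S(\psi,v)=\mu\,b_S(\psi,v)\quad\forall v\in V(S\cap U),
\end{equation}
and let $\Lambda(S,U)$ be the span of the eigenfunctions with $\mu<\lambda$. The set $S$
will always be a patch or a ring. Write $\Lambda(S)=\Lambda(S,\Th)$ and
$M(S)=\dim\Lambda(S)$. The min-max principle gives $\dim\Lambda(S,U)\le M(S)$, and
expansion in eigenfunctions gives
\begin{equation}\label{eq:app}
 \min_{\psi\in\Lambda(S,U)}\|u-\psi\|_S^2\le\lambda^{-1}|u|_S^2\qquad\forall u\in V(U).
\end{equation}
For $m\ge1$, the mean count over the rings of $G$ is
$\Mb(G)=\frac1m\sum_{t=1}^mM(R_t)$.

By a \emph{pair} we mean $(G,\Th)$ with $G\in\cG$, or $(G,U_2)$ with $G\in\cG_1$. Fix a
pair $(G,U)$. Let $Y$ be $V(G\cap U)$ modulo the functions with $|v|_G=0$, equipped with
the inner product $a_G$. A function $r\in V(U)$ is called \emph{$t$-harmonic} if
\[
 \hat a(r,w)=0\qquad\forall w\in V(G^{t-1}\cap U).
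\]
Every $\psi\in V(R_t\cap U)$ has a unique $t$-harmonic extension
$E_t\psi\in V(G^t\cap U)$ which equals $\psi$ on $R_t$. Define
\[
 Z_t=\{(E_t\psi)_G:\ \psi\in\Lambda(R_t,U)\}\subset Y,\qquad\text{so that}\quad
 \dim Z_t\le M(R_t).
\]
Let $m=qs$ with positive integers $q$ and $s$. We select one ring from each of $q$
consecutive groups of $s$ rings, and put
\begin{equation}\label{eq:select}
 Z(G,U)=Z_{t_1}+\dots+Z_{t_q},\qquad (j-1)s<t_j\le js .
\end{equation}
The selection may differ from pair to pair. It is called \emph{random} if the $t_j$ are
independent and uniformly distributed in these ranges. We also allow $m=q=0$, with
$Z(G,U)=\{0\}$. The coarse space is
\begin{equation}\label{eq:V0}
 V_0=\cH\Big(\sum_{G\in\cG}\Lambda(G)+\sum_{(G,U)}Z(G,U)\Big).
\end{equation}
The choice of representatives in $Y$ is immaterial, since by (\ref{eq:app}) the space
$\Lambda(G)$ contains all $v\in V(G)$ with $|v|_G=0$. The coarse functions belonging to
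$G$ are supported in the subdomains that meet $G$.

\begin{remark}\label{rem:EMR}
The condition number estimates below use only property (\ref{eq:app}) of $\Lambda(G)$. In
\cite{EMR} the patch space is spanned by the $a_G$-harmonic multiscale functions of the
crosspoint nodes and by the first $M$ eigenfunctions vanishing at those nodes. It has
property (\ref{eq:app}) whenever $\lambda\le\lambda_{M+1}$. Indeed, subtracting the
multiscale interpolant does not increase $|u|_G$, and the remainder can be expanded in
these eigenfunctions. With this patch space and $m=q=0$, our method is that of \cite{EMR}.
\end{remark}

Different rings produce largely the same functions on $G$, and the redundancy can be
removed. For $g\in Y$ define the Neumann and Dirichlet energies
\begin{align*}
 \cN_t(g)&=\max_{w\in V(U)}\big(2a_G(g,w)-|w|_{G^t}^2\big),&&0\le t\le m,\\
 \cD_t(g)&=\max_{w\in V(G^{t-1}\cap U)}\big(2a_G(g,w)-|w|^2\big),&&0\le t\le m+1,
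\end{align*}
and their gap $\cF_t=\cN_t-\cD_t$. The maxima exist because
$|a_G(g,w)|\le|g|_G|w|_{G^t}$, and they are quadratic forms in $g$. Restrict $\cF_m$ to
$Z(G,U)$, and let $\Zr(G,U)$ be the span of its eigenvectors, relative to $a_G$, with
eigenvalue greater than $\lambda$. This is a Rayleigh--Ritz step for an eigenvalue problem
of the type in \cite{BL}. It costs two local solves per basis function of $Z(G,U)$ and a
matrix eigenvalue problem of order $\dim Z(G,U)$. Replacing $Z$ by $\Zr$ in (\ref{eq:V0})
gives the \emph{reduced} coarse space. The reduction is optional.

\subsection{Preconditioned system}
Let $T_0$, $T_k$ and $T_G$ be the $a$-orthogonal projections onto $V_0$, $V(\Omega_k)$ and
$V(G^{m-1})$, respectively. The additive Schwarz operator is
\[
 T=T_0+\sum_{k=1}^NT_k+\sum_{G\in\cG}T_G .
\]
The function $Tu_h^*$ can be computed from $f$ by one solve in each subspace, and serves
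as the right hand side of the preconditioned system.

\subsection{Condition number}
Our main result is as follows.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\lambda\le1$. For every coefficient $\alpha$ and
every selection of rings there is a number $\sigma\in[0,1]$ such that, with either the
full or the reduced coarse space,
\begin{equation}\label{eq:main}
 \Big(1+\frac\sigma\lambda\Big)^{-1}a(u,u)\lesssim a(Tu,u)\lesssim a(u,u)
 \qquad\forall u\in V^h .
\end{equation}
For $q\ge1$ the following statements hold, with $\theta=C_Iq/(2m\sqrt\lambda)$.
\begin{enumerate}
\item[(i)] For the random selection, $\EE\,\sigma\le6\,|\Gamma^h|\,\theta^q$.
\item[(ii)] There is a selection, depending on $\alpha$, for which
\[
 \sigma\le9\,\theta^q\max_{G\in\cG}|G|,\qquad
 \dim V_0\le\sum_{G\in\cG}\big(M(G)+6q\Mb(G)\big).
\]
\item[(iii)] There is a constant $C_R$, depending only on $C_I$, such that if
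$m\sqrt\lambda\ge C_R\log(2/\lambda)$, then for every selection the reduced coarse space
has dimension at most $\sum_{G\in\cG}(M(G)+4\Mb(G))$.
\end{enumerate}
\end{theorem}

To express the dimension in terms of the coefficient, let $J_\eta(S)$ be the least number
of edge-connected sets into which $S$ can be partitioned so that
$\max\alpha\le\eta\min\alpha$ on each of them. Put
$J(G)=J_2(G)+\frac1m\sum_{t=1}^mJ_2(R_t)$. The size of the jumps between the sets plays no
role in this number.

\begin{corollary}\label{cor:main}
In the regular configuration there are constants $C_1$ and $C_2$ with the following
property. Let $L\ge\max\{1,\log(H/h)\}$ and
\begin{equation}\label{eq:thr}
 C_1(Lh/H)^2\le\lambda\le1,\qquad q=\lceil4L\rceil,\qquad s=\lceil C_2/\sqrt\lambda\,\rceil .
\end{equation}
Then for every $\alpha$ the selection in Theorem~\ref{thm:main}(ii) gives
$\kappa(T)\lesssim1$, and so does the random selection with probability at least
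$1-Ne^{-L}$. The dimension bound of Theorem~\ref{thm:main}(iii) applies. If
$\lambda=C_1(Lh/H)^2$, then
\[
 M(G)+\Mb(G)\lesssim J(G)+L\qquad\forall G\in\cG .
\]
\end{corollary}

Our second result has no lower restriction on the threshold, and uses only nonoverlapping
operators.

\begin{theorem}\label{thm:avg}
Consider $K$ partitions of $\Th$ into subdomains, with interface layers
$\Gamma_1^h,\dots,\Gamma_K^h$, such that every triangle lies in at most $\nu$ of the
layers. Let $T^{(1)},\dots,T^{(K)}$ be their Schwarz operators for $m=q=0$ and a common
threshold $\lambda$. Draw $i_1,\dots,i_p$ independently and uniformly from
$\{1,\dots,K\}$, and let $\overline T=\frac1p\sum_jT^{(i_j)}$. For every $\alpha$, with
probability at least $1-3|\Th|e^{-p/16}$,
\[
 \Big(1+\frac{\nu}{K\lambda}\Big)^{-1}a(u,u)\lesssim a(\overline Tu,u)\lesssim a(u,u)
 \qquad\forall u\in V^h .
\]
\end{theorem}

For example, take a uniform mesh of the unit square with grid spacing $h_0\simeq h$, and
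translate a grid of squares of side $H=Kh_0$ by $(ih_0,ih_0)$, $1\le i\le K$. A triangle
touches two horizontal and two vertical mesh lines, so $\nu\le4$. Hence
$\kappa(\overline T)\lesssim1+h/(H\lambda)$ with high probability for $p=O(\log(1/h))$.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:avg}}\label{sec:proofs}
We rely on the identity for sums of orthogonal projections, cf.\ \cite[Lemma~2.5]{TW},
\begin{equation}\label{eq:id}
 a(T^{-1}u,u)=\min\sum_ia(u_i,u_i),
\end{equation}
where the minimum is over all decompositions $u=\sum_iu_i$ with one term from each
subspace. A triangle lies in at most three of the sets $\Omega_k$ and $G^{m-1}$, and each
term of $\hat a$ involves at most two triangles. Thus $|u|^2\le7\sum_i|u_i|^2$ for every
decomposition, which proves the upper bounds in both theorems. For the lower bounds we
must construct stable decompositions. The first lemma is in essence the argument of
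\cite{EMR}.

\begin{lemma}\label{lem:split}
Let $v\in V^h$ and $w\in V(\Gamma^h)$. There are $v_k\in V(\Omega_k)$ with
$v=\cH w+\sum_kv_k$ and
\[
 |\cH w|^2+\sum_{k=1}^N|v_k|^2\lesssim|v|^2+\|v-w\|_{\Gamma^h}^2 .
\]
\end{lemma}
\begin{proof}
Let $y=v_{\Gamma^h}-w$. Since $v-y=w$ on $\Gamma^h$, we have the $a$-orthogonal splitting
$v-y=\cH w+\sum_k\cP_k(v-y)$. Take $v_k=\cP_k(v-y)+y_{\Omega_k}$. The left hand side is
then $\lesssim|v-y|^2+\sum_k|y_{\Omega_k}|^2$, and (\ref{eq:inv}) gives the claim.
\end{proof}

In the next three lemmas a pair $(G,U)$ is fixed, $q\ge1$, and we abbreviate
$Z=Z(G,U)$ and $\Zr=\Zr(G,U)$. Orthogonality, traces and determinants in $Y$ refer to
$a_G$. Put $\beta=C_I/(2\sqrt\lambda)$, so that $\theta=\beta/s$. It is immediate from the
definitions that $\cN_t$ is nonincreasing in $t$, that $\cD_t$ is nondecreasing, and that
$\cD_t\le\cN_{t'}$ for all $t,t'$. Also $\cN_0(g)=|g|_G^2$ and $\cD_0=0$. Therefore
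\begin{equation}\label{eq:mono}
 0\le\cF_m\le\dots\le\cF_1\le\cF_0=|\cdot|_G^2 ,
\end{equation}
and the forms
\[
 \Delta_t=(\cN_{t-1}-\cN_t)+(\cD_{t+1}-\cD_t),\qquad1\le t\le m,
\]
are nonnegative. The following lemma is the central estimate.

\begin{lemma}\label{lem:gap}
Let $1\le t\le m$ and $g\in Y$. For every $t$-harmonic $r$,
\begin{equation}\label{eq:dual}
 a_G(g,r)^2\le\cF_t(g)\,|r|_{G^t}^2 .
\end{equation}
If $g$ is orthogonal to $Z_t$, then
\begin{equation}\label{eq:gap}
 \cF_t(g)\le\beta\,\Delta_t(g).
\end{equation}
\end{lemma}
\begin{proof}
Let $w_N$ and $w_D$ be maximizers for $\cN_t(g)$ and $\cD_t(g)$. They satisfy
\[
 a_{G^t}(w_N,w)=a_G(g,w)\quad\forall w\in V(U),\qquad
 \hat a(w_D,w)=a_G(g,w)\quad\forall w\in V(G^{t-1}\cap U),
\]
and $\cN_t(g)=a_G(g,w_N)$, $\cD_t(g)=a_G(g,w_D)$. As $G^t$ contains all edge neighbors of
$G^{t-1}$, we have $\hat a(w_D,\cdot)=a_{G^t}(w_D,\cdot)$. Consider on $V(U)$ the functional
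\[
 \rho(w)=a_G(g,w)-\hat a(w_D,w)=a_{G^t}(w_N-w_D,w).
\]
By the first expression it vanishes on $V(G^{t-1}\cap U)$, and by the second on
$V(U\setminus G^t)$. Hence $\rho(w)=\rho(w_{R_t})$. Moreover,
\begin{equation}\label{eq:rho}
 |w_N-w_D|_{G^t}^2=\rho(w_N-w_D)=\rho(w_N)=a_G(g,w_N)-a_G(g,w_D)=\cF_t(g).
\end{equation}
If $r$ is $t$-harmonic, then $\hat a(w_D,r)=0$, so $a_G(g,r)=\rho(r)$. The Cauchy--Schwarz
inequality and (\ref{eq:rho}) give (\ref{eq:dual}).

Now let $g\perp Z_t$. For $\psi\in\Lambda(R_t,U)$ we get
$\rho(\psi)=\rho(E_t\psi)=a_G(g,E_t\psi)=0$. Choose $\psi$ as the best approximation of
$w_N$ in (\ref{eq:app}), and set $y=(w_N)_{R_t}-\psi\in V(R_t\cap U)$. By (\ref{eq:rho}),
(\ref{eq:inv}) and (\ref{eq:app}),
\begin{equation}\label{eq:y}
 \rho(y)=\cF_t(g),\qquad|y|\le2\beta\,|w_N|_{R_t}.
\end{equation}
Using $w_N$ as a competitor for $\cN_{t-1}(g)$, and (\ref{eq:add}), we find
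\begin{equation}\label{eq:dN}
 \cN_{t-1}(g)\ge2a_G(g,w_N)-|w_N|_{G^{t-1}}^2\ge\cN_t(g)+|w_N|_{R_t}^2 .
\end{equation}
For every real $c$, the function $w_D+cy$ is a competitor for $\cD_{t+1}(g)$. This gives
$\cD_{t+1}(g)\ge\cD_t(g)+2c\rho(y)-c^2|y|^2$, and consequently
\begin{equation}\label{eq:dD}
 \rho(y)^2\le\big(\cD_{t+1}(g)-\cD_t(g)\big)|y|^2 .
\end{equation}
Combining (\ref{eq:y})--(\ref{eq:dD}), we arrive at
\[
 \cF_t(g)\le2\beta\big(\cN_{t-1}(g)-\cN_t(g)\big)^{1/2}
 \big(\cD_{t+1}(g)-\cD_t(g)\big)^{1/2}\le\beta\Delta_t(g).\qedhere
\]
\end{proof}

For a single $g$, most increments $\Delta_t(g)$ are small. We need rings that are good for
all $g$ at once, and for this we pass to traces. For a subspace $X\subset Y$, let $\tr_X$
denote the trace of a quadratic form restricted to $X$.

\begin{lemma}\label{lem:trace}
Let $\phi=\phi(G,U)=\tr_{Z^\perp}\cF_m$. For the random selection,
$\EE\,\phi\le3|G|\theta^q$. For any selection and any $m$-harmonic $r$, there is
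$z\in\Zr\subset Z$ with
\begin{equation}\label{eq:loc}
 |r-z|_G^2\le\big(\lambda+\min\{1,\phi\}\big)|r|_{G^m}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $X_j=(Z_{t_1}+\dots+Z_{t_j})^\perp$, $X_0=Y$, and $\phi_j=\tr_{X_j}\cF_{js}$. Then
$\phi_0=\dim Y\le3|G|$ and $\phi_q=\phi$. By (\ref{eq:mono}) and (\ref{eq:gap}), we have
$\cF_{js}\le\cF_{t_j}\le\beta\Delta_{t_j}$ on $X_j$. Since $\Delta_{t_j}\ge0$ and
$X_j\subset X_{j-1}$,
\[
 \phi_j\le\beta\tr_{X_{j-1}}\Delta_{t_j}.
\]
With $i=(j-1)s$, the increments telescope:
\[
 \sum_{t=i+1}^{i+s}\Delta_t=(\cN_i-\cD_{i+1})-(\cN_{i+s}-\cD_{i+s+1})\le\cN_i-\cD_i=\cF_i .
\]
The space $X_{j-1}$ depends only on $t_1,\dots,t_{j-1}$. Averaging over $t_j$ thus gives
\[
 \EE(\phi_j\mid t_1,\dots,t_{j-1})\le\frac\beta s\tr_{X_{j-1}}\cF_{(j-1)s}=\theta\,\phi_{j-1},
\]
and the first claim follows by induction.

For the second, decompose $r_G=z+g_1+g_2$ orthogonally in $Y$, with $z\in\Zr$,
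$g_1\in Z\cap(\Zr)^\perp$ and $g_2\in Z^\perp$. By (\ref{eq:dual}),
\[
 |g_i|_G^4=a_G(g_i,r)^2\le\cF_m(g_i)|r|_{G^m}^2,\qquad i=1,2 .
\]
The definition of $\Zr$ gives $\cF_m(g_1)\le\lambda|g_1|_G^2$. The largest eigenvalue of a
nonnegative form is at most its trace, so with (\ref{eq:mono}) we also have
$\cF_m(g_2)\le\min\{1,\phi\}|g_2|_G^2$. Adding the resulting bounds for $|g_1|_G^2$ and
$|g_2|_G^2$ proves (\ref{eq:loc}).
\end{proof}

The next lemma is needed only for part (iii). It combines (\ref{eq:gap}) with a
determinant argument, cf.\ \cite{LW,HMP}.

\begin{lemma}\label{lem:det}
If $m\sqrt\lambda\ge C_R\log(2/\lambda)$ with $C_R$ sufficiently large, then
$\dim\Zr\le2\Mb(G)$.
\end{lemma}
\begin{proof}
Let $k=\dim\Zr\ge1$ and $\omega=\log(1+1/\beta)\gtrsim\sqrt\lambda$. On $\Zr$ all the forms
$\cF_t$ lie between $\lambda|\cdot|_G^2$ and $|\cdot|_G^2$, so their determinants $d_t$ on
this space satisfy $\lambda^k\le d_t\le1$. Let $1\le t\le m-1$. On $Z_t^\perp$,
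\[
 \cF_{t+1}\le\cF_t\le\beta\Delta_t\le\beta(\cF_{t-1}-\cF_{t+1}),
 \qquad\text{that is,}\qquad\cF_{t+1}\le e^{-\omega}\cF_{t-1}.
\]
The eigenvalues of $\cF_{t+1}$ relative to $\cF_{t-1}$ on $\Zr$ are at most $1$, and by
the min-max principle at least $k-M(R_t)$ of them are at most $e^{-\omega}$. Hence
$d_{t+1}/d_{t-1}\le e^{-\omega(k-M(R_t))}$. Multiplying over $t$ yields
\[
 \lambda^{2k}\le\frac{d_{m-1}d_m}{d_0d_1}\le\exp\big(-\omega((m-1)k-m\Mb(G))\big),
\]
or $k\big((m-1)\omega-2\log(1/\lambda)\big)\le m\omega\Mb(G)$. For large $C_R$ the
hypothesis gives $m\ge4$ and $m\omega\ge8\log(1/\lambda)$. The factor of $k$ is then at
least $m\omega/2$.
\end{proof}

We now define $\sigma=\min\{1,\max_{(G,U)}\phi(G,U)\}$ for $q\ge1$, and $\sigma=1$ for
$q=0$. It remains to join the local approximations. We do so by two successive
projections, whose norms do not depend on $\alpha$.

\begin{lemma}\label{lem:stable}
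Every $u\in V^h$ has a decomposition $u=u_0+\sum_ku_k+\sum_Gu_G$, with $u_0$ in the
reduced coarse space, $u_k\in V(\Omega_k)$ and $u_G\in V(G^{m-1})$, such that
\[
 |u_0|^2+\sum_k|u_k|^2+\sum_G|u_G|^2\lesssim\Big(1+\frac\sigma\lambda\Big)|u|^2 .
\]
\end{lemma}
\begin{proof}
Let $Q_i$ be the $\hat a$-orthogonal projection onto $V(U_i)$, and put
\[
 u'=u-Q_1u,\qquad v=u'-Q_2u' .
\]
Each of $Q_1u$, $u'$, $Q_2u'$ and $v$ has norm at most $|u|$. By Assumption~\ref{ass},
$V(U_i)$ is the orthogonal sum of the spaces $V(G^{m-1})$, $G\in\cG_i$. Hence
$u-v=Q_1u+Q_2u'=\sum_Gu_G$ with $\sum_G|u_G|^2\le2|u|^2$.

Let $q\ge1$. If $G\in\cG_2$, then $v$ is $m$-harmonic for the pair $(G,\Th)$. If
$G\in\cG_1$, then $u'$ is $m$-harmonic for $(G,\Th)$. In this case $Q_2u'\in V(U_2)$ is
$m$-harmonic for $(G,U_2)$, because
\[
 \hat a(Q_2u',w)=\hat a(u',w)=0\qquad\forall w\in V(G^{m-1}\cap U_2).
\]
Apply (\ref{eq:loc}) to $v$ in the first case, and to $u'$ and $Q_2u'$ in the second. As
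the sets $G^m$ of one class are disjoint, we obtain functions $z_G\in\sum_U\Zr(G,U)$ with
\[
 \sum_G|v-z_G|_G^2\le(\lambda+\sigma)\big(|v|^2+2|u'|^2+2|Q_2u'|^2\big)
 \le5(\lambda+\sigma)|u|^2 .
\]
For $q=0$ the same bound holds with $z_G=0$. By (\ref{eq:app}) there are
$\psi_G\in\Lambda(G)$ such that $w=\sum_G(z_G+\psi_G)$ satisfies
\[
 \|v-w\|_{\Gamma^h}^2\le\lambda^{-1}\sum_G|v-z_G|_G^2\le5(1+\sigma/\lambda)|u|^2 .
\]
Lemma~\ref{lem:split} now provides $u_0=\cH w$ and the functions $u_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The reduced coarse space is contained in the full one, so (\ref{eq:id}) and
Lemma~\ref{lem:stable} give (\ref{eq:main}) for both. Every patch occurs in at most two
pairs. Summing the expectations in Lemma~\ref{lem:trace} over the pairs gives (i), and
Lemma~\ref{lem:det} gives (iii). For (ii), note that the random selection satisfies
$\EE\dim Z(G,U)\le\frac1s\sum_tM(R_t)=q\Mb(G)$. By Markov's inequality, each of the bounds
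$\phi(G,U)\le9|G|\theta^q$ and $\dim Z(G,U)\le3q\Mb(G)$ fails with probability at most
$1/3$. For each pair we may therefore fix a selection that satisfies both.
\end{proof}

To count eigenvalues we use a chain inequality. The oscillation of $u\in V^h$ on a triangle
$\tau$ is $\lesssim\|\nabla u\|_{L^2(\tau)}$, its jump at the midpoint of an edge $e$ is at
most $h_e^{-1/2}\|[u]\|_{L^2(e)}$, and $h_eS_h\ge\min\{\alpha_+,\alpha_-\}$. Summing along
a chain of triangles in an edge-connected set $B$ gives
\begin{equation}\label{eq:chain}
 \big(\max_Bu-\min_Bu\big)^2\lesssim\frac{|B|}{\min_B\alpha}\,|u|_B^2 .
\end{equation}
The same bound holds for $\max_Bu^2$ if $u$ has mean zero on $B$, if $u$ vanishes on a
triangle of $B$, or if $B$ has an edge on $\partial\Omega$.

\begin{lemma}\label{lem:count}
For all $S\subset\Th$ and $\eta\ge1$, we have $M(S)\lesssim J_\eta(S)+|S|\sqrt{\eta\lambda}$.
\end{lemma}
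\begin{proof}
Let $n\ge1$ be an integer. In each of the $J_\eta(S)$ sets take a rooted spanning tree of
the edge adjacency graph, and repeatedly detach a smallest subtree of descendants having at
least $n$ triangles. A triangle has at most three neighbors, so this partitions $S$ into at
most $J_\eta(S)+|S|/n$ edge-connected parts of at most $3n$ triangles each. If $u$ has
mean zero on every part, then (\ref{eq:chain}) and (\ref{eq:add}) give
$\|u\|_S^2\le C\eta n^2|u|_S^2$. If $C\eta\lambda\le1$, take
$n=\lfloor(C\eta\lambda)^{-1/2}\rfloor$. The min-max principle then bounds $M(S)$ by the
number of parts. Otherwise, $M(S)\le3|S|\lesssim|S|\sqrt{\eta\lambda}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $C_2=\max\{1,C_R,eC_I/2\}$, so that $\theta\le1/e$. For sufficiently large $C_1\ge2$
we have $m\le10C_2L/\sqrt\lambda\le c_0H/h$, and Assumption~\ref{ass} holds. From
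$H/h\le e^L$ we get $1/\lambda\le e^{2L}/C_1$. Hence
$m\sqrt\lambda\ge4C_2L\ge C_R\log(2/\lambda)$, as required in (iii). By (\ref{eq:sizes}),
\[
 \lambda^{-1}\theta^q\max_G|G|\lesssim C_1^{-1}e^{2L}e^{-4L}e^{L}=C_1^{-1}e^{-L}.
\]
Increasing $C_1$ if necessary, we obtain $\sigma\le\lambda$ in (ii) and
$\EE\,\sigma\le\lambda Ne^{-L}$ in (i). Markov's inequality and (\ref{eq:main}) give the
claims on $\kappa(T)$. Finally, Lemma~\ref{lem:count} and (\ref{eq:sizes}) give
$M(G)+\Mb(G)\lesssim J(G)+\sqrt\lambda\,H/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
We use the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp} in the following form. If
$A_1,\dots,A_p$ are independent random self-adjoint operators on an $n$-dimensional space,
$0\le A_j\le I$, and $\mu=\lambda_{\min}(\sum_j\EE A_j)$, then
$\lambda_{\min}(\sum_jA_j)\ge\mu/2$ with probability at least $1-ne^{-\mu/8}$.

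By (\ref{eq:id}), Lemma~\ref{lem:split}, (\ref{eq:app}) and (\ref{eq:add}),
\[
 a\big((T^{(i)})^{-1}u,u\big)\lesssim|u|^2+\lambda^{-1}|u|_{\Gamma_i^h}^2 .
\]
Since $\sum_i|u|_{\Gamma_i^h}^2\le\nu|u|^2$, there is $\kappa_0\simeq1+\nu/(K\lambda)$ with
$\frac1K\sum_i(\kappa_0T^{(i)})^{-1}\le\frac12I$ in the inner product $a$. Let
$B_i=(I+(\kappa_0T^{(i)})^{-1})^{-1}$. The scalar inequalities
$1-x\le(1+x)^{-1}\le\min\{1,1/x\}$, $x>0$, give
\[
 0\le B_i\le I,\qquad B_i\le\kappa_0T^{(i)},\qquad\frac1K\sum_iB_i\ge\frac12I .
\]
Apply the Chernoff inequality to $A_j=B_{i_j}$, with $n=3|\Th|$ and $\mu\ge p/2$. With the
stated probability, $\kappa_0\overline T\ge\frac1p\sum_jB_{i_j}\ge\frac14I$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $\Lambda(G)$ is the spectral space defined by (\ref{eq:evp}). A sum of
orthogonal projections has largest eigenvalue at least $1$. By (\ref{eq:id}), a lower bound
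on $\kappa(T)$ thus follows from one function that has no stable decomposition. We first
show that, without overlap and rings, the factor $1/\lambda$ is attained.

\begin{proposition}\label{prop:old}
Let $m=q=0$, and let the patch $G$ consist of all triangles with a vertex on an open
interface between two subdomains. Let $\mu$ be its smallest eigenvalue with
$\mu\ge\lambda$ for the coefficient $1$. If $\alpha=\eta\ge\max\{1,1/\mu\}$ on $G$ and
$\alpha=1$ elsewhere, then the eigenvalues of $G$ are unchanged and $\kappa(T)\gtrsim1/\mu$.
\end{proposition}
\begin{proof}
Both $a_G$ and $b_G$ are multiplied by $\eta$. Let $u\in V(G)$ be an eigenfunction for
$\mu$. On the edges between $G$ and its complement $S_h\le2/h_e$, so
$|u|^2\lesssim(\mu+1/\eta)\|u\|_G^2\le2\mu\|u\|_G^2$. In any decomposition
$u=u_0+\sum_ku_k$, the function $(u_0)_G\in\Lambda(G)$ is $b_G$-orthogonal to $u$. Hence
$\|u\|_G^2\le\sum_k\|u_k\|_G^2$. The triangles around a vertex of the interface form an
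edge-connected subset of $G$ of bounded size, and each $u_k$ vanishes on one of them. By
(\ref{eq:chain}), $\|u_k\|_G\lesssim|u_k|$. Therefore $|u|^2\lesssim\mu\sum_k|u_k|^2$.
\end{proof}

For the remaining statements, $\Omega$ is the unit square, divided into squares of side
$h_0$, each cut by a diagonal. The numbers $h_0$, $\varepsilon$ and $\ell$ are negative
powers of two with $2h_0\le\varepsilon\le\ell\le1/2$. Let $\Sigma$ be the union of the
channels
\[
 (2j+\tfrac12)\varepsilon<x_2<(2j+\tfrac32)\varepsilon,\qquad0\le j<1/(2\varepsilon),
\]
and let $\alpha=\eta=(\ell/\varepsilon)^2$ on $\Sigma$ and $\alpha=1$ elsewhere.

\begin{proposition}\label{prop:chan}
For this coefficient, consider any two-level additive Schwarz operator $T$ with exact
solvers whose local spaces span $V^h$ and have supports of diameter $\lesssim H$ with
bounded overlap. If $\dim V_0<1/(4\ell\varepsilon)$, then $\kappa(T)\gtrsim(\ell/H)^2$.
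\end{proposition}
\begin{proof}
Let $f_i$ be the hat function of height one on $[2i\ell,(2i+2)\ell]$, $0\le i<1/(2\ell)$.
Let $g_j$ equal one on the $j$-th channel, decrease linearly to zero at $2j\varepsilon$
and $(2j+2)\varepsilon$, and vanish beyond. The continuous nodal interpolants of
$f_i(x_1)g_j(x_2)$ are $1/(4\ell\varepsilon)$ functions with nonoverlapping supports, and
they vanish on $\partial\Omega$. Their gradients are at most $1/\ell$ on $\Sigma$ and
$\lesssim1/\varepsilon$ elsewhere, while their squared $L^2(\Sigma)$ norms are
$\simeq\ell\varepsilon$. So every $u$ in their span satisfies
$|u|^2\lesssim\varepsilon^{-2}\|u\|_{L^2(\Sigma)}^2$. By the assumption on $\dim V_0$, some
such $u\ne0$ is $L^2(\Sigma)$-orthogonal to $V_0$.

Let $v$ be a local function. In each row of mesh squares in $\Sigma$, its support lies in a
chain of $\lesssim H/h$ triangles which ends at an edge of $\partial\Omega$ or at a triangle
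where $v=0$. Applying (\ref{eq:chain}) and summing over the rows gives
$\|v\|_{L^2(\Sigma)}^2\lesssim H^2\eta^{-1}|v|^2$. For every decomposition
$u=u_0+\sum_{i\ge1}u_i$ we conclude that
\[
 |u|^2\lesssim\varepsilon^{-2}\|u-u_0\|_{L^2(\Sigma)}^2
 \lesssim\frac{H^2}{\varepsilon^2\eta}\sum_{i\ge1}|u_i|^2
 =\frac{H^2}{\ell^2}\sum_{i\ge1}|u_i|^2 .\qedhere
\]
\end{proof}

Taking $\ell$ as a large multiple of $H$ shows that any coarse space giving a bounded
condition number needs a number of functions per subdomain proportional to the number of
channels crossing it. Taking $\ell=1/2$ shows that the power of $h/H$ in (\ref{eq:thr}) is
the right one.

\begin{corollary}\label{cor:sharp}
Consider the regular configuration with square subdomains of a fixed dyadic side $H$, the
sets $G^t$ being rectangles and crosses of mesh squares. Let $0<\xi<1$,
$\lambda\le(h/H)^{2+2\xi}$ and $q\le(H/h)^{\xi/2}$. For all sufficiently small $h$ there is
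a coefficient such that $\kappa(T)\gtrsim H^{-2}$ for every $m\le c_0H/h$ and every
selection of rings.
\end{corollary}
\begin{proof}
Take $\ell=1/2$ and $\varepsilon\simeq(h/H)^\xi$, which is admissible for small $h$. Every
patch or ring $S$ has $\lesssim H/h$ triangles and a bounded number of edge-connected
components. Lemma~\ref{lem:count} with $\eta=(2\varepsilon)^{-2}$ gives
$M(S)\lesssim1+(H/h)\varepsilon^{-1}\sqrt\lambda\lesssim1$. Thus
$\dim V_0\lesssim(q+1)H^{-2}$, which is less than $1/(2\varepsilon)$ for small $h$.
Proposition~\ref{prop:chan} applies.
\end{proof}

\end{document}
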